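# A (1+o(1))k-APPROXIMATION ALGORITHM FOR THE INTEGER MODULAR DESIGN PROBLEM WITH k MODULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper treats the modular design problem with integer variables and up to $k$ different modules, for positive part costs and demands. A deterministic algorithm, polynomial in time even when $k$ belongs to the input, finds a design whose cost is within a factor $k+O(\sqrt{k\log k})$ of the optimum for $k\ge2$. It works by rounding a solution of the continuous one-module problem. A second procedure keeps the factor at most $1.041k$ for every $k$. The factor becomes $(1+\varepsilon)k$ if the requirements are zeros and ones, or if a number of extra modules depending only on $\varepsilon$ is allowed. Under the Small Set Expansion Hypothesis it is NP-hard to achieve the factor $k-\varepsilon$ for any fixed $k\ge2$, even in these two cases.

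## 1. INTRODUCTION

In the modular design problem of Evans [3], parts are packed into standard modules, and each application receives enough modules to meet its requirements. When $k$ different modules may be built, the problem is

$$\min\ \sum_{\nu=1}^{k}(c\cdot x^\nu)(d\cdot y^\nu)$$

$$\text{s.t.}\quad \sum_{\nu=1}^{k}x_i^\nu y_j^\nu\ge r_{ij},\qquad x_i^\nu,\ y_j^\nu\ \text{nonnegative integers},\qquad i\in I,\ j\in J,$$

where

- $I=\{1,\dots,m\}$ indexes the parts (rows), and $J=\{1,\dots,n\}$ the applications (columns);
- $c_i$, a positive integer, is the price of part $i$;
- $d_j$, a positive integer, is the demand for application $j$;
- $r_{ij}$, a nonnegative integer, is the amount of part $i$ that application $j$ requires;
- $x_i^\nu$ is the amount of part $i$ in module $\nu$;
- $y_j^\nu$ is the number of copies of module $\nu$ given to application $j$.

The data are written in binary. A feasible solution is called a *design*, and $g_k$ is the least cost of a design with at most $k$ modules. We write $\bar g$ for the optimum of the *continuous problem*, which has one module and real variables.

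The continuous problem was studied by Evans [3], Charnes and Kirby [2], Passy [9], and Shaftel and Thompson [15], who gave a simplex-like method for it. It has reappeared as rank-one nonnegative matrix over-approximation [7]. Shaftel and Thompson regarded it as a first step toward the integer problem. For one integer module, Shaftel [14] proposed branch and bound. Models with several modules appear in [13] and [16]. We know of no published polynomial algorithm with a bounded cost ratio for the integer problem with several modules.

With real variables a factor $k$ is easy to get, because $k$ modules can be rescaled and added into one (Lemma 1). With integer variables this fails in two ways. First, giving up even one module can multiply the cost by an arbitrarily large number. Second, $g_k/\bar g$ is unbounded, so no rounding method can be analyzed against the continuous optimum alone. Section 8 gives an example of both.

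The purposes of this paper are to:

1.) Round the continuous solution, in polynomial time, to a design with at most $k$ modules and cost at most

$$\bar g+O(\sqrt{k\log k})\,g_k\ \le\ \big(k+O(\sqrt{k\log k})\big)\,g_k\qquad(k\ge2).$$

This is Theorem 3, the main result.

2.) Obtain the factor $1.041k$ for every $k$ (Theorem 4), and the factor $(1+\varepsilon)k$ for zero-one requirements or with $O_\varepsilon(1)$ extra modules (Theorems 1 and 2).

3.) Show that, under the Small Set Expansion Hypothesis, every constant factor below $k$ is NP-hard to achieve for fixed $k\ge2$ (Theorem 5).

The rounding procedures are the main contribution. The lower bound is a short deduction from a theorem of Manurangsi [8], which builds on work of Bansal and Khot [1]. We also use four known devices: minimum cuts for monotone constraints [6, 10], the nesting of parametric cuts [4], averaging over a shifted partition [5], and Roundy's rounding to powers of two [12]. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise, and $\log$ has base 2.

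## 2. SCALES IN THE MODULAR DESIGN PROBLEM

We delete all zero rows and columns of $R=(r_{ij})$. We also assume $k<n$, since otherwise each application can have its own module and nothing is wasted. A cell $(i,j)$ is *positive* if $r_{ij}\ge1$. The *supply* of a cell is $\sum_\nu x_i^\nu y_j^\nu$. The cost of a design is the sum of the supplies with weights $c_id_j$.

Write $c(A)=\sum_{i\in A}c_i$ and $d(B)=\sum_{j\in B}d_j$. Let $N$ be the least power of two that is at least 16 and at least $(\max r_{ij})\max\{c(I),d(J)\}$.

For the analysis we fix an optimal design. We may assume that its entries are at most $\max r_{ij}$, and we discard its modules of cost zero. Define

$$w_\nu=\sqrt{(c\cdot x^\nu)(d\cdot y^\nu)},\qquad \sigma_\nu=\sqrt{\frac{d\cdot y^\nu}{c\cdot x^\nu}},\qquad \Phi=\sum_\nu w_\nu .$$

We call $\sigma_\nu$ the *scale* of module $\nu$. It lies in $[N^{-1/2},N^{1/2}]$. Since $\sum w_\nu^2=g_k$, the Cauchy–Schwarz inequality gives

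$$\Phi^2\le k\,g_k. \tag{1}$$

For a set $E$ of positive cells, let $\bar g(E)$ be the optimum of the continuous problem when only the requirements in $E$ are imposed.

LEMMA 1. If some real modules with costs $\omega_1^2,\omega_2^2,\dots$ together meet the requirements in $E$, then $\bar g(E)\le(\sum\omega_\nu)^2$. In particular $\bar g\le\Phi^2\le kg_k$.

PROOF. Modules of cost zero supply nothing. Rescale each other module by $(x,y)\mapsto(\sigma x,y/\sigma)$ so that $c\cdot x^\nu=d\cdot y^\nu=\omega_\nu$. Then $u=\sum x^\nu$ and $v=\sum y^\nu$ satisfy $u_iv_j\ge\sum_\nu x_i^\nu y_j^\nu$, and their cost is as stated. ∎

LEMMA 2 (see [6, 10]). Let $L$ be a finite list of nonnegative rationals. For each cell, let a set of admissible pairs in $L\times L$ be given, closed under increasing either coordinate. Then in polynomial time one can minimize $c\cdot u+d\cdot v$ subject to every $(u_i,v_j)$ being admissible, or find that no such $(u,v)$ exists.

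PROOF. Introduce a Boolean variable for each statement "$u_i\ge a$" and each statement "$v_j\le b$", where $a,b\in L$. The objective is affine in these variables. Their consistency is expressed by implications and fixed values. An inadmissible pair $(a,b)$ for the cell $(i,j)$ is excluded by the implication $v_j\le b\Rightarrow u_i>a$. This is a minimum weight closure problem, which one minimum cut solves. ∎

LEMMA 3. Let $1/\varepsilon$ be a positive integer. In time polynomial in the input and $1/\varepsilon$, one can find rational $u,v\ge0$ with $u_iv_j\ge r_{ij}$ on $E$ and $c\cdot u+d\cdot v\le2(1+\varepsilon)\sqrt{\bar g(E)}$.

PROOF. Rescale an optimal solution so that $c\cdot u=d\cdot v=\sqrt{\bar g(E)}\le N$. Its entries are at most $N$. Those in rows and columns meeting $E$ are therefore at least $1/N$, and the others may be taken to be zero. Rounding the positive entries up to powers of $1+\varepsilon$ preserves feasibility. Now apply Lemma 2 to the list consisting of $0$ and the powers of $1+\varepsilon$ in $[1/N,2N]$. ∎

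DEFINITION. Let $P\subseteq I$, $Q\subseteq J$ and $\lambda>0$. The *rounding of $(u,v)$ at scale $\lambda$ on $P\times Q$* is the integer module with $x_i=\lceil u_i/\lambda\rceil$ for $i\in P$, $y_j=\lceil v_j\lambda\rceil$ for $j\in Q$, and zeros elsewhere.

On $P\times Q$ this module satisfies

$$x_iy_j\ge u_iv_j,\qquad \lambda x_i\le u_i+\lambda,\qquad y_j/\lambda\le v_j+1/\lambda. \tag{2}$$

## 3. THE COVERING PROBLEM AND ITS SOLUTION

Integrality forces each positive cell to receive a whole part from some module. In this section we choose scales at which that can be done cheaply, ignoring the sizes of the requirements.

A *cover* is a pair $(A,B)$, with $A\subseteq I$ and $B\subseteq J$, such that every positive cell $(i,j)$ has $i\in A$ or $j\in B$. For $0<\lambda<\lambda'<\infty$ let

$$\kappa(\lambda,\lambda')=\min\{\lambda'c(A)+d(B)/\lambda:\ (A,B)\text{ a cover}\}.$$

This is a bipartite vertex cover problem and is solved by a minimum cut. We fix one minimizing cover for each pair. We also set $\kappa(0,\lambda')=\lambda'c(I)$, with cover $(I,\emptyset)$, and $\kappa(\lambda,\infty)=d(J)/\lambda$, with cover $(\emptyset,J)$. In these end cases, here and below, the term belonging to the empty set is zero.

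DEFINITION. A *ladder* with $K\ge1$ *rungs* is a sequence

$$0=\lambda_0<\lambda_1<\dots<\lambda_K<\lambda_{K+1}=\infty .$$

Unless stated otherwise, its rungs $\lambda_1,\dots,\lambda_K$ are powers of two in $[1/N,N]$. For $0\le t\le K$ we write $\kappa_t=\kappa(\lambda_t,\lambda_{t+1})$, and $(A_t,B_t)$ for the associated cover. The *weight* of the ladder is $\sum_t\kappa_t$.

A ladder is a path from $0$ to $\infty$ in an acyclic graph with $O(\log N)$ nodes. A lightest ladder with at most a given number of rungs can thus be found in polynomial time.

For a column $j$, let $t(j)$ be the least $t$ with $j\in B_t$. Then $1\le t(j)\le K$ and $j\notin B_{t(j)-1}$. Hence

$$i\in A_{t(j)-1}\quad\text{for every positive cell }(i,j). \tag{3}$$

The optimal design determines a *reference ladder*, as follows. Assign to module $\nu$ a power of two $\lambda(\nu)$ within a factor $\sqrt2$ of $\sigma_\nu$, and take the distinct values as rungs. Let $W_t$ be the sum of the $w_\nu$ with $\lambda(\nu)=\lambda_t$, and put $W_0=0$. Let

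$$A_t^*=\{i:\ x_i^\nu>0\text{ for some }\nu\text{ with }\lambda(\nu)\ge\lambda_{t+1}\},$$

$$B_t^*=\{j:\ y_j^\nu>0\text{ for some }\nu\text{ with }\lambda(\nu)\le\lambda_t\},$$

and let $\kappa_t^*=\lambda_{t+1}c(A_t^*)+d(B_t^*)/\lambda_t$.

LEMMA 4. On the reference ladder,

$$\kappa_t\le\kappa_t^*\le3\sum_l2^{-|t-l|}W_l,\qquad\text{and}\qquad \sum_t\kappa_t^*\le9\Phi .$$

PROOF. Every positive cell has $x_i^\nu,y_j^\nu>0$ for some $\nu$, so $(A_t^*,B_t^*)$ is a cover. For $t=0$ and $t=K$ it is the prescribed end cover. This gives $\kappa_t\le\kappa_t^*$.

Positive entries of the design are at least 1. Also $\lambda(\nu)\,c\cdot x^\nu$ and $d\cdot y^\nu/\lambda(\nu)$ are at most $\sqrt2\,w_\nu$. Therefore

$$\kappa_t^*\le\sqrt2\sum_{l\ge t+1}\frac{\lambda_{t+1}}{\lambda_l}W_l+\sqrt2\sum_{l\le t}\frac{\lambda_l}{\lambda_t}W_l .$$

Successive rungs have ratio at least 2, and $2\sqrt2<3$, which gives the second inequality. Summing over $t$ gives the third. ∎

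For zero-one requirements the covering problem alone is enough.

THEOREM 1. Suppose that all $r_{ij}\in\{0,1\}$, and let $1/\varepsilon$ be a positive integer. A design with at most $k$ modules and cost at most $(1+\varepsilon)^2kg_k$ can be found in time polynomial in the input and $1/\varepsilon$.

PROOF. In this proof the rungs are powers of $1+\varepsilon$ in $[1/N,N]$. By a shortest path computation, find a ladder with at most $k$ rungs that minimizes

$$\Psi=\sum_{t=0}^K(1-\lambda_t/\lambda_{t+1})\,\kappa_t .$$

We first check that its covers are nested. Suppose $(A,B)$ minimizes $\tau c(A)+d(B)$, and $(A',B')$ does so for some $\tau'>\tau$. Comparison with the covers $(A\cup A',B\cap B')$ and $(A\cap A',B\cup B')$ gives

$$\tau c(A'\setminus A)\ge d(B\setminus B')\ge\tau'c(A'\setminus A).$$

Hence $A'\subseteq A$ and $B\subseteq B'$. For $0<t<K$ the cover $(A_t,B_t)$ corresponds to $\tau=\lambda_t\lambda_{t+1}$. So the $A_t$ decrease and the $B_t$ increase.

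For nested covers the sum $\Psi$ telescopes to $c\cdot u+d\cdot v$, where

$$u_i=\max\{\lambda_t:i\in A_{t-1}\},\qquad v_j=1/\lambda_{t(j)} .$$

Let module $t$ contain one unit of each part in $A_{t-1}$, and give one copy of it to each column with $t(j)=t$. By (3) this is a design. A cell has supply 1 if $u_i\ge\lambda_{t(j)}$, and supply 0 otherwise. Its supply is thus at most $u_iv_j$, and the cost is at most $(c\cdot u)(d\cdot v)\le\Psi^2/4$.

To bound $\Psi$, choose rungs $\lambda(\nu)$ within a factor $1+\varepsilon$ of $\sigma_\nu$. The corresponding covers $(A_t^*,B_t^*)$ are nested, and the same telescoping gives

$$\Psi\le\sum_\nu\big(\lambda(\nu)\,c\cdot x^\nu+d\cdot y^\nu/\lambda(\nu)\big)\le2(1+\varepsilon)\Phi .$$

The theorem now follows from (1). ∎

## 4. THE TWO ROUNDING PROCEDURES

We return to general requirements. Throughout this section $(u,v)$ is the solution given by Lemma 3 for the set of all positive cells, with some $\varepsilon\le1$. Its entries are positive. Put $H=c\cdot u+d\cdot v$. By Lemmas 1 and 3,

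$$H\le4\Phi,\qquad (c\cdot u)(d\cdot v)\le(1+\varepsilon)^2\,\bar g. \tag{4}$$

Place row $i$ at the point $u_i$ of the positive axis, and column $j$ at the point $p_j=1/v_j$. Each positive cell has $p_j\le u_i$. By (2), rounding at scale $\lambda$ wastes little on a cell when $\lambda$ lies deep inside $[p_j,u_i]$.

The first procedure applies when some modules remain after one has been allotted to each rung.

LEMMA 5. Given a ladder with $K$ rungs and an integer $q\ge2$, let $G$ be the sum of $H$ and the weight of the ladder. In time polynomial in the input and $q$, one can construct a design with at most $K+6q$ modules and cost at most

$$(c\cdot u)(d\cdot v)+\frac{11+8\log q}{q}\,G^2 .$$

PROOF. Define

$$\hat u_i=u_i+\sum_{1\le t\le K,\ i\in A_{t-1}}\lambda_t,\qquad \hat v_j=v_j+1/\lambda_{t(j)} .$$

Then $c\cdot\hat u+d\cdot\hat v\le G$. By (3), $\lambda_{t(j)}\le\hat u_i$ for every positive cell.

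Sort the columns by $p_j$, and lay them out in $[0,G)$ as consecutive half-open intervals of lengths $d_j\hat v_j$. A column whose interval contains one of the points $G/q,\dots,(q-1)G/q$ forms a group by itself. Each remaining run of columns forms one group. There are fewer than $2q$ groups, and every group $Q$ with more than one column has $\sum_{j\in Q}d_j\hat v_j\le G/q$.

Fix a group $Q$. Let $z$ and $z'$ be the least and greatest $p_j$ in it, and put $\omega_Q=\min\{1,\log(z'/z)\}$. Call row $i$ *far* if $u_i\ge q^2z'$, and *near* if $z\le u_i<q^2z'$. The other rows have no positive cell in $Q$. We build the following modules.

(a) For the far rows, round $(u,v)$ at scale $\lambda=qz'$ on these rows and the columns of $Q$. Here $\lambda\le u_i/q$ and $1/\lambda\le v_j/q$. By (2) the supply is at most $(1+3/q)u_iv_j$.

(b) If $z'\le2z$, use one module for the near rows, with $x_i=\lfloor u_i/z\rfloor$ on these rows and $y_j=1$ on $Q$. It meets their requirements, since $r_{ij}$ is an integer and $r_{ij}\le u_iv_j\le u_i/z$. The supply is at most $(z'/z)u_iv_j\le(1+\omega_Q)u_iv_j$.

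(c) If $z'>2z$, let $\mu_j$ be the point of $[z,z']$ nearest to $\lambda_{t(j)}$. For each value $\mu$ that occurs, take the columns of $Q$ with $\mu_j=\mu$ and the near rows that have a positive cell in those columns. Round $(u,v)$ there at scale $\mu$. Each such row $i$ has a positive cell $(i,j')$ with $\mu_{j'}=\mu$, so

$$\mu\le\max\{z,\lambda_{t(j')}\}\le\hat u_i .$$

Each such column $j$ has

$$1/\mu\le\max\{1/z',1/\lambda_{t(j)}\}\le\hat v_j .$$

By (2) the supply is at most $4\hat u_i\hat v_j$. In this case $\omega_Q=1$.

All requirements are now met. A group uses at most three modules, plus one for each rung in $(z,z')$. These open intervals are disjoint for different groups, so there are at most $K+6q$ modules.

Each cell is supplied by at most one module. For $j\in Q$ the supply is therefore at most

$$u_iv_j+\hat u_i\hat v_j\big(3/q+4\omega_Q\,[\,i\text{ is near for }Q\,]\big),$$

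where a bracket is 1 if its statement holds and 0 otherwise.

Fix $i$, and consider the groups with $\omega_Q>0$ for which $i$ is near. Their intervals $[z,z']$ have disjoint interiors, and all but at most two lie inside $[u_i/q^2,u_i]$. Their numbers $\omega_Q$ thus sum to at most $2+2\log q$. Each of these groups has more than one column. The excess supply in row $i$, weighted by $d_j$, is consequently at most $\hat u_i(G/q)(11+8\log q)$. Multiply by $c_i$ and sum. ∎

THEOREM 2. For every integer $q\ge2$, a design with at most $k+6q$ modules and cost at most $\big(1+O(\log q/q)\big)kg_k$ can be found in time polynomial in the input and $q$.

PROOF. Take $\varepsilon=1/q$ and a lightest ladder with at most $k$ rungs. Lemma 4 and (4) give $G\le13\Phi$. Apply Lemma 5, then (4) and Lemma 1. ∎

The second procedure uses only one module per rung. A few rungs are marked, and they carry the continuous solution. The remaining cells are treated separately between successive marks.

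DEFINITION. A *marked ladder* is a ladder together with a subset of its rungs. The marks cut it into *blocks* $(\lambda_s,\dots,\lambda_t)$. The ends of a block are marks, $0$ or $\infty$, and its other members are unmarked.

For a block with ends $z=\lambda_s$ and $z'=\lambda_t$, let $E(z,z')$ be the set of positive cells with $z<p_j\le u_i<z'$. Apply Lemma 3 to this set with $\varepsilon=1$. Call the result $(u',v')$ the *local solution*, and put $H(z,z')=c\cdot u'+d\cdot v'$. Thus

$$H(z,z')^2\le16\,\bar g(E(z,z')). \tag{5}$$

For $0<\lambda<\infty$ let

$$\gamma(\lambda)=\lambda\,c(\{i:u_i\ge\lambda\})+d(\{j:p_j\le\lambda\})/\lambda .$$

Note that $\gamma(\lambda)\le H$. Define two numbers for the block:

$$S=\kappa_s+\dots+\kappa_{t-1},\qquad e=\kappa_s\,[s>0]+\big(\kappa_{t-1}+\gamma(\lambda_t)\big)[t\le K].$$

The second term of $e$ is absent when $t=K+1$. The *charge* of the block is

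$$He+\big(H(z,z')+S\big)^2,$$

and the charge of a marked ladder is the sum of the charges of its blocks.

LEMMA 6. From a marked ladder with $K$ rungs and charge $\Gamma$, one can construct in polynomial time a design with at most $K$ modules and cost at most $(c\cdot u)(d\cdot v)+7\Gamma$.

PROOF. For each block $(\lambda_s,\dots,\lambda_t)$ we build the following modules.

If $t\le K$, module $t$ is the rounding of $(u,v)$ at scale $\lambda_t$ on

$$\big(\{i:u_i\ge\lambda_t\}\cup A_{t-1}\big)\times\big(\{j:\lambda_s<p_j\le\lambda_t\}\cup\{j\in B_t:p_j>\lambda_t\}\big).$$

For $s<l<t$, module $l$ is the rounding of the local solution at scale $\lambda_l$ on $A_{l-1}\times Q_l$, where

$$Q_l=B_l\setminus(B_s\cup\dots\cup B_{l-1}).$$

To prove feasibility, take a positive cell $(i,j)$ and the block with $\lambda_s<p_j\le\lambda_t$. There are three cases.

(i) Suppose $u_i\ge\lambda_t$ or $i\in A_{t-1}$. Then $t\le K$, because $\lambda_{K+1}=\infty$ and $A_K=\emptyset$. Module $t$ meets the requirement.

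(ii) Suppose $j\in B_s$. Then $s>0$, because $B_0=\emptyset$. Since $u_i\ge p_j>\lambda_s$, module $s$ meets the requirement.

(iii) Otherwise the cell belongs to $E(\lambda_s,\lambda_t)$, and $j\in B_{t-1}\setminus B_s$. So $j\in Q_l$ for some $s<l<t$. As $j\notin B_{l-1}$, we have $i\in A_{l-1}$, and module $l$ meets the requirement.

We turn to the cost. Within a block the sets $Q_l$ are disjoint. By (2), its unmarked modules together cost at most

$$\sum_{s<l<t}(c\cdot u'+\kappa_{l-1})\Big(\sum_{j\in Q_l}d_jv_j'+\kappa_l\Big)\le\big(H(z,z')+S\big)^2 .$$

For a mark $t$, let $V_t$ be the sum of $d_jv_j$ over the columns with $\lambda_s<p_j\le\lambda_t$, and let $f_t=\gamma(\lambda_t)+\kappa_{t-1}+\kappa_t$. By (2), module $t$ costs at most

$$(c\cdot u+f_t)(V_t+f_t)\le(c\cdot u)V_t+Hf_t+f_t^2 .$$

Since $\gamma(\lambda_t)\le H$, we have $f_t^2\le3Hf_t+3\kappa_{t-1}^2+3\kappa_t^2$. Summing over marks on the left and over blocks on the right, we also have

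$$\sum V_t\le d\cdot v,\qquad \sum f_t=\sum e,\qquad \sum(\kappa_{t-1}^2+\kappa_t^2)\le2\sum S^2 .$$

The total cost is therefore at most

$$(c\cdot u)(d\cdot v)+\sum_{\text{blocks}}\Big(4He+6S^2+\big(H(z,z')+S\big)^2\Big)\le(c\cdot u)(d\cdot v)+7\Gamma. \qquad∎$$

The next lemma shows that the second procedure succeeds when the first has too few modules to spare.

LEMMA 7. If the reference ladder has $K$ rungs, it can be marked so that its charge is $O(\sqrt k+k-K)\,g_k$.

PROOF. The rungs are distinct powers of two. Those not exceeding $u_i$ sum to at most $2u_i$, and the reciprocals of those not below $p_j$ sum to at most $2v_j$. Hence $\sum_{t=1}^K\gamma(\lambda_t)\le2H\le8\Phi$. With Lemma 4 this gives

$$\sum_{t=1}^K\big(\gamma(\lambda_t)+\kappa_{t-1}^*+\kappa_t^*\big)\le26\Phi .$$

Let $\ell=\lceil\sqrt k\rceil$. Mark the rungs whose indices lie in the residue class modulo $\ell$ that contributes least to this sum. Let $e^*$ be defined like $e$, with $\kappa^*$ in place of $\kappa$. By (4) and (1),

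$$\sum_{\text{blocks}}He\le\sum_{\text{blocks}}He^*\le104\,\Phi^2/\ell=O(\sqrt k)\,g_k. \tag{6}$$

Number the blocks in order. For block $b=(\lambda_s,\dots,\lambda_t)$, put $T_b=\{s,\dots,t-1\}$ and $W(b)=\sum_{l\in T_b}W_l$. The sets $T_b$ partition $\{0,\dots,K\}$, and each has at most $\ell$ members. Every rung has at least one optimal module assigned to it. So at most $\ell+k-K$ modules contribute to any one $W(b)$, and the Cauchy–Schwarz inequality gives

$$\sum_bW(b)^2\le(\ell+k-K)\,g_k. \tag{7}$$

If $l\in T_{b'}$, then $\sum_{t\in T_b}2^{-|t-l|}\le3\cdot2^{-|b-b'|}$. By Lemma 4 the number $S_b$ of block $b$ therefore satisfies

$$S_b\le9\sum_{b'}2^{-|b-b'|}W(b').$$

The symmetric matrix $(2^{-|b-b'|})$ has row sums at most 3, so its operator norm is at most 3. Thus

$$\sum_bS_b^2\le729\sum_bW(b)^2. \tag{8}$$

It remains to bound the local solutions. Each cell of $E(\lambda_s,\lambda_t)$ is of at least one of three kinds.

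(i) It has $i\in A_{t-1}^*$, which requires $t\le K$. Keep $v$, and keep $u_i$ only on the rows of $A_{t-1}^*$ with $u_i<\lambda_t$. This real module meets the requirements of all such cells. Its cost is at most $\lambda_tc(A_{t-1}^*)(d\cdot v)\le H\kappa_{t-1}^*$.

(ii) It has $j\in B_s^*$, which requires $s>0$. Here $v_j<1/\lambda_s$. The symmetric construction meets these requirements at cost at most $H\kappa_s^*$.

(iii) It has $i\notin A_{t-1}^*$ and $j\notin B_s^*$. In the optimal design it is then supplied entirely by modules with $\lambda_s<\lambda(\nu)<\lambda_t$. The numbers $w_\nu$ of these modules sum to at most $W(b)$.

Lemma 1 now gives $\bar g(E(\lambda_s,\lambda_t))\le3\big(He^*+W(b)^2\big)$. By (5),

$$H(\lambda_s,\lambda_t)^2\le48\big(He^*+W(b)^2\big). \tag{9}$$

The charge of block $b$ is at most $He+2H(\lambda_s,\lambda_t)^2+2S_b^2$. Summing, and using (6) through (9), proves the lemma. ∎

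## 5. THE ALGORITHM

Let $k\ge2$ and $q=\lceil\sqrt{k\log k}\,\rceil$.

(1) Compute a continuous solution $(u,v)$ by Lemma 3, with $\varepsilon=1/k$.

(2) Compute the covers, the numbers $\kappa$, and the local solutions, for all pairs of possible rungs or ends for which they are defined.

(3) If $k>6q$, find a lightest ladder with at most $k-6q$ rungs, and construct the design of Lemma 5.

(4) Find a marked ladder of least charge with at most $k$ rungs, and construct the design of Lemma 6.

(5) Return the cheapest design constructed.

THEOREM 3. For $k\ge2$, given as part of the input, the algorithm runs in polynomial time. It returns a design with at most $k$ modules whose cost is at most

$$\bar g+O(\sqrt{k\log k})\,g_k\ \le\ \big(k+O(\sqrt{k\log k})\big)\,g_k .$$

PROOF. Step (2) concerns $O(\log^2N)$ pairs, so only the running time of step (4) needs comment. The charge of a block is determined by its first two members, its last two members, and $S$, and it increases with $S$. For each choice of those members and each number of steps up to $k+1$, the least $S$ is the length of a shortest path with a prescribed number of arcs. This gives the cheapest block for each pair of ends and each number of steps. A second dynamic program joins blocks into a path from $0$ to $\infty$ with at most $k+1$ steps in all. Both programs have size polynomial in $k$ and $\log N$.

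By Lemmas 5 and 6, each design constructed has at most $k$ modules. By inequality (4) and Lemma 1,

$$(c\cdot u)(d\cdot v)\le\bar g+3\bar g/k\le\bar g+3g_k .$$

Let the reference ladder have $K$ rungs.

If $K\le k-6q$, then step (3) is carried out, and its ladder has weight at most $9\Phi$. By Lemma 5 the cost of its design exceeds $(c\cdot u)(d\cdot v)$ by at most

$$O(\log q/q)\,\Phi^2=O(\sqrt{k\log k})\,g_k .$$

If $K>k-6q$, then Lemmas 6 and 7 bound the corresponding excess in step (4) by

$$O(\sqrt k+q)\,g_k=O(\sqrt{k\log k})\,g_k .$$

Finally, $\bar g\le kg_k$ by Lemma 1. ∎

## 6. THE PROBLEM WITH FEW MODULES

For small $k$ the error term of Theorem 3 may exceed the main term. We now give a procedure whose only real loss comes from moving the scales. It rests on the fact that, when each scale divides the next, the merged solution of Lemma 1 can be turned back into integer modules at no cost.

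Let $\lambda_1<\dots<\lambda_K$ be positive numbers whose successive ratios are integers. For real $a,b\ge0$ define

$$X_t(a)=\lfloor a/\lambda_t\rfloor,\qquad Y_1(b)=\lfloor b\lambda_1\rfloor,\qquad Y_t(b)=\lfloor b\lambda_t\rfloor-\frac{\lambda_t}{\lambda_{t-1}}\lfloor b\lambda_{t-1}\rfloor\quad(t\ge2).$$

The $Y_t(b)$ are the digits of $b$ in a mixed radix, so all these numbers are nonnegative integers. Put $F(a,b)=\sum_tX_t(a)Y_t(b)$.

LEMMA 8. The function $F$ is nondecreasing in each argument, and $F(a,b)\le ab$. Moreover, for any nonnegative integers $\xi_\nu,\eta_\nu$ and any $\lambda(\nu)\in\{\lambda_1,\dots,\lambda_K\}$,

$$F\Big(\sum_\nu\lambda(\nu)\xi_\nu,\ \sum_\nu\eta_\nu/\lambda(\nu)\Big)\ge\sum_\nu\xi_\nu\eta_\nu .$$

PROOF. Let $a_t=\lambda_t\lfloor a/\lambda_t\rfloor$, $b_t=\lfloor b\lambda_t\rfloor/\lambda_t$, and $b_0=0$. By divisibility, $a_t$ is nonincreasing and $b_t$ is nondecreasing in $t$. Hence

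$$F(a,b)=\sum_ta_t(b_t-b_{t-1})$$

is the area of the union of the rectangles $[0,a_t]\times[0,b_t]$. The first two assertions follow.

For the third, let $a$ and $b$ be the two displayed arguments. Order the indices $\nu$ by nondecreasing $\lambda(\nu)$, and let $\beta_\nu=\sum_{\mu\le\nu}\eta_\mu/\lambda(\mu)$, with $\beta_0=0$. Suppose $\lambda(\nu)=\lambda_t$. Then $\lambda(\nu)\xi_\nu$ is a multiple of $\lambda_t$ not exceeding $a$, so it is at most $a_t$. Likewise $\beta_\nu$ is a multiple of $1/\lambda_t$ not exceeding $b$, so it is at most $b_t$. The union therefore contains the disjoint rectangles $[0,\lambda(\nu)\xi_\nu]\times(\beta_{\nu-1},\beta_\nu]$, whose areas are $\xi_\nu\eta_\nu$. ∎

THEOREM 4. For $k\ge1$, given as part of the input, a design with at most $k$ modules and cost at most $1.041\,kg_k$ can be found in polynomial time.

PROOF. Theorem 3 gives the result when $k$ exceeds an absolute constant. It therefore suffices to give a procedure that is polynomial for each fixed $k$.

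Let $\varepsilon=10^{-5}$, and let $L$ consist of the powers of $1+\varepsilon$ in $[1/N,2kN^2]$. Try every power $\theta$ of $1+\varepsilon$ in $[1,2)$, and every nonempty set of at most $k$ scales of the form $\theta2^h$, with $h$ an integer, in $[1/N,N]$. For each $\theta$ there are at most $(2\log N+2)^k$ sets.

For each choice, use Lemma 2 to minimize $c\cdot u+d\cdot v$ subject to

$$u_i,v_j\in L,\qquad F(u_i,v_j)\ge r_{ij}.$$

Take the best pair found, and set $x_i^t=X_t(u_i)$ and $y_j^t=Y_t(v_j)$. This is a design with at most $k$ modules. By Lemma 8 its cost is at most

$$(c\cdot u)(d\cdot v)\le(c\cdot u+d\cdot v)^2/4 .$$

To see that a good choice exists we use Roundy's averaging [12]. Let $\log\theta$ be uniform on $[0,1)$. Let $\lambda(\nu)$ be the number $\theta2^h$ nearest to $\sigma_\nu$ on the logarithmic axis. Then $\delta_\nu=\ln(\lambda(\nu)/\sigma_\nu)$ is uniform on $[-\frac12\ln2,\frac12\ln2]$. Put

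$$u=\sum_\nu\lambda(\nu)x^\nu,\qquad v=\sum_\nu y^\nu/\lambda(\nu).$$

By Lemma 8, $F(u_i,v_j)\ge r_{ij}$ for all cells. Also $c\cdot u+d\cdot v=2\sum_\nu w_\nu\cosh\delta_\nu$, whose expectation is $2\Phi/(\sqrt2\ln2)$.

Fix a $\theta$ for which this sum is at most its expectation. Lower $\theta$ to a power of $1+\varepsilon$, keeping the exponents $h$, and redefine $u$ and $v$ accordingly. The scales then lie in $[1/N,N]$, and the entries of $u$ and $v$ lie in $[1/N,kN^2]$. Round these entries up into $L$. Each of the two changes preserves feasibility and multiplies the sum by at most $1+\varepsilon$. The design returned therefore costs at most

$$\frac{(1+\varepsilon)^4}{2(\ln2)^2}\,\Phi^2<1.041\,kg_k. \qquad∎$$

## 7. THE LIMIT OF APPROXIMATION

The Small Set Expansion Hypothesis [11] asserts that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard. Given a regular weighted graph, decide whether some set containing a fraction $\delta$ of the vertices has edge expansion at most $\eta$, or all such sets have edge expansion at least $1-\eta$. We use the hypothesis only through the next result.

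LEMMA 9 (Manurangsi [8, Lemma 4]). Assume the Small Set Expansion Hypothesis. For every $\eta>0$ it is NP-hard to distinguish the following cases for a hypergraph.

(Yes) The vertices can be split into two equal halves, each wholly containing at least a fraction $\frac12-\eta$ of the hyperedges.

(No) Every set of at most half the vertices wholly contains at most a fraction $\eta$ of the hyperedges.

THEOREM 5. Assume the Small Set Expansion Hypothesis, and fix integers $k'\ge k\ge2$ and a number $\varepsilon\in(0,1)$. It is NP-hard to find a design with at most $k'$ modules and cost at most $(k-\varepsilon)g_k$. This holds even when all $r_{ij}\in\{0,1\}$ and all $c_i=d_j=1$.

PROOF. The constants $h$ and $\eta$ will be chosen at the end. Given a hypergraph as in Lemma 9, index both rows and columns by the $h$-tuples of hyperedges, and let $n$ be the number of tuples. Set $r_{ij}=1$ if the two tuples have intersecting hyperedges in every coordinate, and $r_{ij}=0$ otherwise.

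In the Yes case, call a tuple *good* if each of its hyperedges lies within one half. At most $2h\eta n$ tuples are not good. A good tuple has a type in $\{0,1\}^h$ recording the halves, and each type has at most $(\frac12+\eta)^hn$ tuples. A positive cell between good tuples joins tuples of the same type.

Divide the types into $k$ classes of at most $\lceil2^h/k\rceil$ types each. Let both $x^\nu$ and $y^\nu$ be the indicator of the tuples that are in class $\nu$ or are not good. This is a design, so

$$g_k\le k\Big(\big(\tfrac1k+2^{-h}\big)(1+2\eta)^h+2h\eta\Big)^2n^2. \tag{10}$$

In the No case, we claim that any set of rows and any set of columns, both of density greater than $h\eta$, span a positive cell. For $h=1$, each of the two families of hyperedges covers more than half the vertices, so two members intersect. For $h>1$, call a first coordinate *heavy* for a set if its fiber in that set has density greater than $(h-1)\eta$. For each of the two sets, the heavy coordinates have density greater than $\eta$. The case $h=1$ gives two intersecting heavy coordinates, one for each set. Induction applied to their fibers proves the claim.

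Now take any design with at most $k'$ modules. Classify the rows by the set $\{\nu:x_i^\nu>0\}$, and the columns by the set $\{\nu:y_j^\nu>0\}$. On either side, the classes of density at most $h\eta$ have total density at most $2^{k'}h\eta$. Any larger row class and larger column class span a positive cell, so they share a module. Every cell between them then has supply at least 1. For small $\eta$ the cost is thus at least

$$(1-2^{k'}h\eta)^2n^2. \tag{11}$$

Choose $h$ large and then $\eta$ small. The right side of (10) is then as close as we wish to $n^2/k$, and (11) is as close as we wish to $n^2$. A design of cost at most $(k-\varepsilon)g_k$ would therefore distinguish the two cases. ∎

## 8. EXAMPLES

The first example shows the two obstacles mentioned in the introduction. Let $R$ be the $n\times n$ identity matrix, and let $c_i=M^i$ and $d_j=M^{n-j}$ for a large integer $M$. With one module per application, $g_n=nM^n$. The Cauchy–Schwarz inequality gives $\bar g=n^2M^n$, attained at $u_i=M^{-i}$ and $v_j=M^j$.

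With $n-1$ modules, some module supplies two diagonal cells $(i,i)$ and $(j,j)$ with $i>j$. It also supplies $(i,j)$, so

$$g_{n-1}\ge c_id_j\ge M^{n+1}.$$

Both $g_{n-1}/g_n$ and $g_{n-1}/\bar g$ grow without bound with $M$. This is why the algorithm cannot always set aside $6q$ modules, and why step (4) is needed.

The second example shows a ladder at work. Let $m=n=101$, with unit prices and demands. Let $R$ have ones in its first row and first column, and zeros elsewhere. A single integer module must supply every cell, so $g_1=10201$. The continuous optimum is

$$u=v=(10,\ .1,\ \dots,\ .1),\qquad\bar g=400 .$$

Take the ladder with rungs $.1$ and $10$, leaving aside the restriction to a grid. Its covers are

$$(I,\emptyset),\qquad(\{1\},\{1\}),\qquad(\emptyset,J).$$

The construction of Theorem 1 gives application 1 a module with one unit of every part. It gives each other application a module containing part 1 alone. The cost is $201$, and nothing is wasted.

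## 9. CONCLUSIONS

The results support the following conclusions.

a.) The continuous solution is a useful first step toward the integer problem, as Shaftel and Thompson expected. For $k\ge2$ it can be rounded to $k$ integer modules at an added cost of $O(\sqrt{k\log k})\,g_k$.

b.) Assume the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Then the best factor attainable in polynomial time is $(1+o(1))k$ as $k$ grows, and it lies between $k$ and $1.041k$ for every fixed $k\ge2$.

c.) Under the same assumptions, the infimum of the attainable factors is exactly $k$ for zero-one requirements. It is also exactly $k$ for general requirements if any constant number of extra modules is allowed.

d.) The algorithm of Section 5 needs only minimum cuts, shortest paths and rounding. We have not tried to make its constants small. The enumeration in Theorem 4 is practical only for very small $k$.

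e.) We have not proved that the factor $k+\varepsilon$ is attainable for general requirements without extra modules. That question remains open for each fixed $k\ge2$.
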